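\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bis}{bis}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\st}{s.t.}

\title{Pathwidth, Exact Bisection and the Worst-Case Duality Gap of Every Sparsity Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
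\maketitle

\begin{abstract}
The Shapley-Folkman lemma bounds the duality gap of a nonconvex problem with a separable objective. We determine the worst-case gap, up to a polylogarithmic factor, for every pattern of overlap among the nonconvex terms and every number $m$ of constraints. If $G$ is the graph joining terms that share a variable, the answer is $\min_S\{|S|+m\,w(G-S)\}$, where $w$ is the pathwidth plus one. The factor depends only on the treewidth of $G$. The main part is the lower bound, which rests on an approximate min-max theorem: the pathwidth of a graph is nearly linear in the number of vertices that must be deleted to bisect its worst vertex set exactly. As an application, we show that the gap over an infinite minor-closed class of graphs has one of exactly four orders of growth. The characterization also extends to nonconvex constraints.
\end{abstract}

\section{Introduction}

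Duality gap estimates for large nonconvex problems go back to the following result of Shapley and Folkman, published by Starr \cite{Starr1969}.

\begin{theorem}\label{thm:sf}
If $S_1,\dots,S_n\subseteq\RR^m$, then every point of $\conv(S_1+\dots+S_n)$ is a sum of points $z^i\in\conv S_i$, at most $m$ of which lie outside the corresponding set $S_i$.
\end{theorem}

Theorem~\ref{thm:sf} needs the summands to be chosen independently. In optimization, this means that no two nonconvex terms of the objective may share a variable. We study what happens when they do, as in
\begin{equation}\label{eq:primal}
\begin{split}
\min\quad & F(x)=\sum_{i=1}^n f_i(x^i)+\sum_{v\in V}h_v(x)\\
\st\quad & Ax=\sum_{i=1}^nA_ix^i\le b,\qquad x\in X=X_1\times\dots\times X_n.
\end{split}
\end{equation}
There are $m\ge1$ linear constraints. Each block $x^i$ ranges over a nonempty compact convex set $X_i\subseteq\RR^{n_i}$. The functions $f_i:X_i\to\RR$ and the \emph{terms} $h_v:X\to[0,1]$ are lower semi-continuous, and $h_v$ depends only on the blocks in a nonempty set $e_v$, its \emph{scope}. The family of scopes is the \emph{sparsity pattern}. Its \emph{interaction graph} $G$ has vertex set $V$, with two terms adjacent when their scopes meet. Let $p$ be the optimal value of \eqref{eq:primal}, and let
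\[
d=\sup_{y\ge0}\,\min_{x\in X}L(x,y),\qquad L(x,y)=F(x)+y^T(Ax-b).
\]

In the separable case $V=\emptyset$, Aubin and Ekeland \cite{AE1976} bounded $p-d$ by $m+1$ times the largest nonconvexity of the $f_i$, and Udell and Boyd \cite{UB2016} lowered this to the sum of the $m$ largest nonconvexities. Bi and Tang \cite{BT2016} introduced the $k$th nonconvexity $\rho^k(f)$, the supremum of $f(\sum_j\alpha_jx^j)-\sum_j\alpha_jf(x^j)$ over convex combinations of $k$ points. They proved
\begin{equation}\label{eq:bitang}
p-d\le B_\rho=\max\Bigl\{\sum_{i=1}^n\rho^{k_i}(f_i)\Bigm|k_i\in\ZZ,\ k_i\ge1,\ \sum_{i=1}^n(k_i-1)\le m\Bigr\}.
\end{equation}
Later work gives approximate and algorithmic versions \cite{KCA2017,DA2024}, better estimates for smooth or random data \cite{DX2026,Hubner2025}, and estimates for objectives that depend on an aggregate of the blocks \cite{BLOPW2022}. All of these analyze a Minkowski sum. They do not say for which sparsity patterns a bound like \eqref{eq:bitang} survives, or what replaces it when it fails.

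We answer these questions for each individual pattern. Let $\Gamma_m$ be the supremum of $p-d$ over all feasible problems \eqref{eq:primal} with a given pattern, $m$ constraints and convex $f_i$. Let $w$ denote pathwidth plus one and $\tw$ denote treewidth. We prove that
\begin{equation}\label{eq:summary}
\frac{c\,w_m(G)}{\log^6(\tw(G)+2)}\le\Gamma_m\le3w_m(G),\qquad w_m(G)=\min_{S\subseteq V}\{|S|+m\,w(G-S)\}.
\end{equation}

\begin{remark}
Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and logarithms have base 2. We identify a vertex set with the subgraph it induces, and connected sets are nonempty. We write $\partial U$ for the set of vertices outside $U$ with a neighbor in $U$. The function $|\partial U|$ is submodular.
\end{remark}

The upper bound in \eqref{eq:summary} has a short fixed-point proof. Our main contribution is the lower bound, which must produce a hard instance on an arbitrary graph. Already for $m=1$, it says that nearly all of the pathwidth of any graph can be detected by a single linear constraint. Section~\ref{sec:bisection} proves the graph theorem behind this, and Section~\ref{sec:width} passes from one constraint to $m$. Section~\ref{sec:gap} proves \eqref{eq:summary}. Section~\ref{sec:applications} applies it to minor-closed classes and to spectrum management, and Section~\ref{sec:nonlinear} treats nonconvex constraints.

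\section{Pathwidth and Exact Bisection}\label{sec:bisection}

A \emph{path decomposition} of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex lies in a nonempty interval of bags. Let $w(G)$ be the least possible size of the largest bag, with $w(\emptyset)=0$. This number does not increase on subgraphs, equals its maximum over the components, and satisfies $w(G-Z)\ge w(G)-|Z|$.

\begin{definition}
Let $Y,Z\subseteq V(G)$. The set $Z$ \emph{balances} $Y$ if each component of $G-Z$ contains at most $|Y|/2$ vertices of $Y$. It \emph{bisects} $Y$ if the components of $G-Z$ can be divided into two groups, each containing at most $|Y|/2$ vertices of $Y$. Let $\sigma(G)$, respectively $\bis(G)$, be the least $k$ such that every $Y$ is balanced, respectively bisected, by a set of at most $k$ vertices.
\end{definition}

Clearly $\sigma(G)\le\bis(G)$. It is classical that $\sigma(G)\le\tw(G)+1\le C\sigma(G)$ for nonempty $G$ \cite{RS1986a,Reed1997}, so balancing measures treewidth. Bisecting can be much harder. A tree has $\sigma=1$, but bisecting the leaves of a complete ternary tree takes a number of vertices proportional to its height. We show that bisecting measures pathwidth.

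\begin{theorem}\label{thm:bisection}
Every nonempty graph $G$ satisfies
\[
\bis(G)\le w(G)\le C\bis(G)\log^6(2\sigma(G)).
\]
\end{theorem}

\begin{remark}
The closest earlier result that we know is due to Groenland, Joret, Nadara and Walczak \cite{GJNW2023}: a graph of pathwidth at least $th+2$ has treewidth at least $t$ or contains a subdivided complete binary tree of height $h+1$. Used as obstacles to bisection, these give order $\max\{t,h\}$, and so only $w=O(\bis^2)$. Theorem~\ref{thm:bisection} needs a single obstacle in which thickness and height multiply.
\end{remark}

We will use the \emph{cut-matching game} of Khandekar, Rao and Vazirani \cite{KRV2009}, played on a set $T$ of even size $a$. In each round, the first player splits $T$ into equal halves, and the second answers with a perfect matching between them. Their result is that after $O(\log^2a)$ rounds the first player can ensure the following: for every $T'\subseteq T$ with $|T'|\le a/2$, at least $|T'|/2$ matching edges leave $T'$, counted with multiplicity. The strategy is randomized and succeeds with positive probability against any opponent, which is enough here.

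Fix $G$ for the rest of this section. Let $s^*$ be the least power of two with $s^*\ge\max\{32,\sigma(G)\}$, and put $\lambda=\log s^*$. Choose an integer $R=O(\lambda^2)$, $R\ge3$, such that $R$ rounds suffice for all even $a\le s^*$. Put $\Lambda=400R\lambda$.

Call a pair $(Z,\chi)$ \emph{consistent} if $Z\subseteq V(G)$ and the coloring $\chi:V(G)\to\{0,1\}$ is constant on each component of $G-Z$.

\begin{definition}
A \emph{fork} of order $a$ in a connected set $K$ consists of disjoint connected sets $K_1,\dots,K_a\subseteq K$, called branches, and terminals $v_1,\dots,v_a$ in $K^\circ=K\setminus\bigcup_iK_i$, such that:
\begin{enumerate}[label=(\alph*)]
\item there are disjoint paths $Q_1,\dots,Q_a$ in $K^\circ$, where $Q_i$ joins $v_i$ to a vertex of $\partial K_i$;
\item for every consistent pair $(Z,\chi)$, all but at most $2R|Z\cap K^\circ|$ terminals have the same color.
\end{enumerate}
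Every connected set is an \emph{$(a,0)$-tower}. A connected set is an \emph{$(a,j+1)$-tower} if it has a fork of order $a$ whose branches are $(a,j)$-towers.
\end{definition}

A connected superset of an $(a,j)$-tower is again an $(a,j)$-tower. The next lemma extends the familiar digit argument for ternary trees to towers.

\begin{lemma}\label{lem:tower}
If $a\ge4$ is even and $G$ contains an $(a,j)$-tower, then $\bis(G)\ge(a-2)j/(9R)$.
\end{lemma}
\begin{proof}
Put $q=a-1$. For an integer $z$, let $\norm z$ be the least number of terms $\pm q^l$, $l\ge0$, with sum $z$. This function is subadditive. Write $\chi(Y)=\sum_{v\in Y}\chi(v)$. We claim that for every $(a,j)$-tower $K$ and every $r\in K$, there is a set $Y\subseteq K$ of size $q^j$ such that all consistent pairs satisfy
\begin{equation}\label{eq:digits}
\norm{\chi(Y)-q^j\chi(r)}+\mathbf 1_{r\in Z}\le3R|Z\cap K|.
\end{equation}

For $j=0$, take $Y=\{r\}$. Now let $K$ be an $(a,j+1)$-tower. Number the branches so that a shortest path in $K$ from $r$ to their union ends in $K_a$. Then $K^\circ\cup K_a$ contains a path from $r$ to $v_a$. For $i\le q$, choose $r_i\in K_i$ adjacent to the last vertex of $Q_i$, and let $Y_i$ be given by induction for $(K_i,r_i)$. Put $Y=Y_1\cup\dots\cup Y_q$.

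Given a consistent pair, let $\zeta=|Z\cap(K^\circ\cup K_a)|$, and let $\bar\chi$ be a majority color of the terminals. Then
\begin{align*}
\chi(Y)-q^{j+1}\chi(r)={}&\sum_{i=1}^q\bigl(\chi(Y_i)-q^j\chi(r_i)\bigr)+q^j\sum_{i=1}^q\bigl(\chi(r_i)-\chi(v_i)\bigr)\\
&+q^j\sum_{i=1}^q\bigl(\chi(v_i)-\bar\chi\bigr)+q^{j+1}\bigl(\bar\chi-\chi(r)\bigr).
\end{align*}
If $\chi(r_i)\ne\chi(v_i)$, then $r_i\in Z$ or $Q_i$ meets $Z$. So the second sum has at most $\zeta+\sum_i\mathbf 1_{r_i\in Z}$ nonzero summands. The third has at most $2R\zeta$. The last term vanishes when $\zeta=0$, so it contributes at most $\zeta$, and so does $\mathbf 1_{r\in Z}$. Since $2R+3\le3R$, induction gives \eqref{eq:digits}.

Suppose that $Z$ bisects the set $Y$ obtained from an $(a,j)$-tower. Color the two groups of components 0 and 1. Each contains at most $(q^j-1)/2$ vertices of $Y$, so we can color $Z$ in such a way that $\chi(Y)=(q^j-1)/2$. The function
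\[
\psi(z)=\sum_{i=1}^j\dist(z/q^i,\ZZ)
\]
is subadditive, and $\psi(\pm q^l)\le1/(q-1)$. Hence $\norm z\ge(q-1)\psi(z)$. The integer $z=\chi(Y)-q^j\chi(r)$ is congruent to $(q^i-1)/2$ modulo $q^i$ for each $i\le j$, so $\psi(z)\ge j/3$. Now \eqref{eq:digits} gives $3R|Z|\ge(q-1)j/3$.
\end{proof}

It remains to find forks whose branches keep almost all of the pathwidth. We first record a way to bound $w$ by a sweep that may move backwards. Its proof is the uncrossing argument of Bienstock and Seymour \cite{BS1991}.

\begin{lemma}\label{lem:sweep}
Let $\emptyset=W_0,W_1,\dots,W_r=V(H)$ be vertex sets of a graph $H$, not necessarily nested. Let $S_j\supseteq\partial W_j$ and $E_j=W_{j+1}\setminus(W_j\cup S_j)$. Then
\[
w(H)\le1+\max_{0\le j<r}\bigl(|S_j|+|S_{j+1}|+w(E_j)\bigr).
\]
\end{lemma}
\begin{proof}
Let $k$ be the maximum. A graph has $w\le k+1$ if and only if its vertices can be ordered so that every initial segment $D$ has $|\partial D|\le k$ \cite{Kinnersley1992}. Move from $W_j$ to $W_{j+1}$ as follows. Pass to $W_j\cap W_{j+1}$, add the vertices of $E_j$ one at a time in an optimal order for $E_j$, and then add the remaining vertices one at a time. At each stage, a boundary vertex outside $S_j\cup S_{j+1}$ lies in $E_j$ and is adjacent to the part of $E_j$ already added. We obtain a sequence $(D_i)$ from $\emptyset$ to $V(H)$ with $|D_i\setminus D_{i-1}|\le1$ and $|\partial D_i|\le k$.

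Among such sequences of the same length, minimize $\sum_i|\partial D_i|$ and then $\sum_i|D_i|$. We may replace $D_i$ by $D_{i-1}\cup D_i$, so $|\partial(D_{i-1}\cup D_i)|\ge|\partial D_i|$. By submodularity, $|\partial(D_{i-1}\cap D_i)|\le|\partial D_{i-1}|$. We may also replace $D_{i-1}$ by $D_{i-1}\cap D_i$, so $D_{i-1}\subseteq D_i$. The nested sequence gives the required order.
\end{proof}

\begin{definition}
A graph $H$ is \emph{$(s,k_0)$-tame} if for every $Y\subseteq V(H)$ there is a set $Z$ with $|Z|\le s$ such that every component of $H-Z$ with $w\ge k_0$ contains at most $|Y|/2$ vertices of $Y$. For a connected set $U$ in $H$, put
\[
\phi(U)=w(U)-|\partial U|,
\]
with the boundary taken in $H$. For an integer $\ell$, an \emph{$\ell$-cell} is an inclusion-minimal connected set with $\phi\ge\ell$.
\end{definition}

Every connected set with $\phi\ge\ell$ contains an $\ell$-cell. If we delete $z<w(U)$ vertices from a connected set $U$, then a remaining component $U'$ of largest $w$ satisfies
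\begin{equation}\label{eq:delete}
w(U')\ge w(U)-z,\qquad\phi(U')\ge\phi(U)-2z.
\end{equation}
In the next two lemmas, $H$ is $(s,k_0)$-tame, $s\ge32$ is a power of two, $k_0\ge1$, and boundaries are taken in $H$.

\begin{lemma}\label{lem:cell}
Let $K$ be an $\ell$-cell with $\ell\ge k_0+2s$.
\begin{enumerate}[label=(\alph*)]
\item $|\partial K|<5s$ and $w(K)\le\ell+5s$.
\item An $\ell$-cell that avoids $\partial K$ is equal to $K$ or disjoint from $K$.
\item Let $A,B$ be disjoint sets with no edge between them, and let $z=|K\setminus(A\cup B)|\le s$. Then $|\partial K\cap A|\le2z$ or $|\partial K\cap B|\le2z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply tameness to $\partial K$ to get a set $Z$, and pick $v\in K$. Some component $K'$ of $K-Z-v$ has $w(K')\ge w(K)-s-1\ge k_0$. The component of $H-Z$ containing $K'$ holds at most half of $\partial K$, so $|\partial K'|\le s+1+|\partial K|/2$. Minimality gives $\phi(K')<\phi(K)$, and hence $|\partial K|<4(s+1)\le5s$. Deleting only $v$ and using \eqref{eq:delete} shows that $\phi(K)\le\ell+1$. This bounds $w(K)$.

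(b) A connected set that meets $K$ and avoids $\partial K$ lies in $K$. Now use minimality.

(c) Some component $K'$ of $K\cap(A\cup B)$ has $w(K')\ge w(K)-z$. Say $K'\subseteq A$. Then $\partial K'$ avoids $B$, so $\phi(K')\ge\phi(K)-2z+|\partial K\cap B|$. Minimality gives $\phi(K')\le\phi(K)$.
\end{proof}

The paths that connect the terminals of a fork must avoid its branches. Otherwise, one vertex of $Z$ could be charged at many heights in Lemma~\ref{lem:tower}. The next lemma, which is the central step, shows that paths can be rerouted around a subset of almost the same pathwidth.

\begin{lemma}\label{lem:avoid}
Let $H'$ be an induced subgraph of $H$. Let $T_1,T_2$ be disjoint sets of size $t\le s$ joined by $t$ disjoint paths in $H'$. Let $U\subseteq V(H')\setminus(T_1\cup T_2)$ be an $\ell$-cell of $H$, where $\ell-192s\log s\ge k_0+2s$. Then $U$ contains an $(\ell-192s\log s)$-cell $K$ such that $T_1$ and $T_2$ are joined by $t$ disjoint paths in $H'-K$.
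\end{lemma}
\begin{proof}
Let $t-\delta(K)$ be the largest number of disjoint $T_1$--$T_2$ paths in $H'-K$. We show that an $\ell$-cell $U$ contains an $\ell'$-cell $K$ with $\delta(K)\le\frac89\delta(U)$ whenever $\ell'=\ell-32s\ge k_0+2s$. Applying this $6\log s$ times proves the lemma, because $(8/9)^6<1/2$ and $\delta$ is an integer between 0 and $s$.

Write $\delta=\delta(U)$. The claim is clear if $\delta=0$. Suppose that $\delta>0$ and that every $\ell'$-cell $K\subseteq U$ has $\delta(K)>8\delta/9$. Let $K_1,\dots,K_r$ be a maximal family of disjoint $\ell'$-cells in $U$. By Menger's theorem, there are partitions
\[
V(H')\setminus K_j=A_j\cup Z_j\cup B_j,\qquad|Z_j|<t-\delta+\delta/9,
\]
with no edge between $A_j$ and $B_j$ and with $T_1\cap B_j=T_2\cap A_j=\emptyset$. Fix $t-\delta$ disjoint $T_1$--$T_2$ paths in $H'-U$. Each of them meets $Z_j$, so
\begin{equation}\label{eq:small}
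|Z_j\cap U|<\delta/9.
\end{equation}

We first put the cells in a linear order. For $i\ne j$, write
\[
i\to j\ \text{ if }\ |\partial K_i\cap B_j|\le2|Z_j\cap K_i|,\qquad
i\Rightarrow j\ \text{ if }\ |\partial K_i\cap A_j|\le2|Z_j\cap K_i|.
\]
By Lemma~\ref{lem:cell}(c), at least one of these holds. We claim that neither relation has a directed cycle of length two or three. By symmetry, it suffices to consider such a cycle for $\to$, with index set $I$. Put
\[
A'=\bigcup_{j\in I}(A_j\cup K_j),\qquad B'=\bigcap_{j\in I}B_j,\qquad Z=V(H')\setminus(A'\cup B')\subseteq\bigcup_{j\in I}Z_j.
\]
On one of the fixed paths, let $u_j$ be the first vertex in $Z_j$. All earlier vertices lie in $A_j$. Therefore, of the vertices $u_j$ with $j\in I$, only the last one along the path can belong to $Z$. Counting over all the fixed paths gives
\[
|Z|\le t-\delta+\sum_{j\in I}\bigl(|Z_j|-(t-\delta)\bigr)<t-\delta+\delta/3.
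\]
A $T_1$--$T_2$ path in $H'-Z$ must use an edge from $A'$ to $B'$. Such an edge ends in $\partial K_i\cap B'$ for some $i\in I$. Since $i\to j$ for some $j\in I$, this set has fewer than $2\delta/9$ vertices by \eqref{eq:small}. Thus fewer than $t$ vertices meet all $T_1$--$T_2$ paths in $H'$. This contradiction proves the claim.

It follows that $\to$ is a transitive tournament and $\Rightarrow$ is its reverse. Renumber the cells so that $i\to j$ exactly when $i<j$, and $i\Rightarrow j$ exactly when $i>j$.

Next we sweep $U$ in this order. Let $B_0=A_{r+1}=V(H')$, and let the other sets $A_j,B_j,Z_j,K_j$ with $j\in\{0,r+1\}$ be empty. Apply Lemma~\ref{lem:sweep} to the graph induced on $U$, with
\[
S_j=U\cap(Z_j\cup\partial K_j),\qquad W_j=\bigl(U\cap(A_j\cup K_j)\bigr)\setminus S_j.
\]
Here $|S_j|\le6s$. Let $E$ be a component of $E_j$. It is a component of $U-S_j-S_{j+1}$, so $|\partial E|\le17s$. It lies either in $K_{j+1}$ or in $B_j\cap A_{j+1}$. In the first case, $w(E)\le\ell'+5s$.

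In the second case, $E$ avoids $\partial K_j$ and $\partial K_{j+1}$. Using $i\to j$ for $i<j$ and $i\Rightarrow j+1$ for $i>j+1$, we get
\[
\Bigl|E\cap\bigcup_i\partial K_i\Bigr|\le2|Z_j\cap U|+2|Z_{j+1}\cap U|\le s.
\]
If $w(E)\ge\ell'+19s$, then by \eqref{eq:delete} the set $E$ contains an $\ell'$-cell avoiding every $\partial K_i$. By the maximality of the family and Lemma~\ref{lem:cell}(b), this cell is some $K_i$. But $K_i\subseteq B_j$ forces $i>j$, while $K_i\subseteq A_{j+1}$ forces $i<j+1$. So $w(E)<\ell'+19s$ in both cases.

Lemma~\ref{lem:sweep} now gives $w(U)\le\ell'+31s<\ell$, although $w(U)\ge\phi(U)\ge\ell$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:fork}
Let $H$ be a connected set in $G$ with $w(H)>\Lambda s^*$. For some power of two $s$ with $32\le s\le s^*$, the set $H$ has a fork of order $s/8$ all of whose branches have $w\ge w(H)-\Lambda s$.
\end{lemma}
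\begin{proof}
Put $k=w(H)$, and let $s\ge32$ be the least power of two such that $H$ is $(s,k-\Lambda s)$-tame. We have $s\le s^*$ because $\sigma(G)\le s^*$. Put
\[
k_0=k-\Lambda s,\qquad a=s/8,\qquad\ell_0=k-\Lambda s/2-5s\lambda.
\]
Every level used below is at least $\ell_0-2-192Rs\lambda\ge k_0+2s$, so Lemmas~\ref{lem:cell} and~\ref{lem:avoid} apply.

Suppose first that $s>32$. Then $H$ is not $(s/2,k-\Lambda s/2)$-tame. So there is a set $Y_0$ such that, whenever $|Z|\le s/2$, some component $\beta(Z)$ of $H-Z$ contains more than half of $Y_0$ and has $w\ge k-\Lambda s/2$. This component is unique, and it shrinks as $Z$ grows. Call a set $T$ of size at most $a$ \emph{free} if $\beta(Z)$ meets $T$ whenever $|Z|<|T|$. We need two standard properties of such sets (compare \cite{Reed1997}).

First, if a free set $T$ is split into equal halves $T_1,T_2$, then the halves are joined by $|T|/2$ disjoint paths. Otherwise, a set $Z$ of smaller size separates them, and $\beta(Z)$ avoids one of them, say $T_1$. Then $\beta(Z\cup T_2)$ avoids $T$, although $|Z\cup T_2|<|T|$.

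Second, let $T$ be free with $|T|<a$. Among the sets $Z$ with $|Z|\le|T|$ and $\beta(Z)\cap T=\emptyset$, one of which is $T$, choose one with $D=\beta(Z)$ minimal. Then $T\cup\{v\}$ is free for every $v\in D$. Indeed, suppose that $|Z'|\le|T|$ and $D'=\beta(Z')$ avoids $T\cup\{v\}$. We have $\beta(\partial(D\cup D'))=D\cup D'$, so $|\partial(D\cup D')|\ge|T|$. Submodularity gives $|\partial(D\cap D')|\le|T|$. The component $\beta(\partial(D\cap D'))$ contains $\beta(Z\cup Z')$ and therefore lies in $D\cap D'$. It misses $v$, which contradicts the choice of $D$.

We now construct disjoint $\ell_0$-cells $U_1,\dots,U_a$ and vertices $v_i\in U_i$ that form a free set. Suppose that fewer than $a$ have been chosen, and let $D$ be as above for the current free set. Then $\phi(D)\ge k-\Lambda s/2-s$. The union $Y$ of the sets $\partial U_i\cup\{v_i\}$ chosen so far has fewer than $s^2$ vertices. By tameness and \eqref{eq:delete}, we can pass to a connected subset of $D$ that contains at most half as many vertices of $Y$, while lowering $\phi$ by at most $2s$. After $2\log s$ such steps, we have a connected set that avoids $Y$ and has $\phi\ge\ell_0$. An $\ell_0$-cell inside it is disjoint from the earlier cells by Lemma~\ref{lem:cell}(b), and any of its vertices extends the free set.

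By \eqref{eq:delete}, each $U_i-v_i$ contains an $(\ell_0-2)$-cell $K_i$. Play the cut-matching game on $\{v_1,\dots,v_a\}$. When the first player proposes halves $T_1,T_2$, they are joined by $a/2$ disjoint paths in $H$. For $i=1,\dots,a$ in turn, shrink $K_i$ by Lemma~\ref{lem:avoid}, taking $H'=H-(K_1\cup\dots\cup K_{i-1})$ with the cells already shrunk. We obtain $a/2$ disjoint $T_1$--$T_2$ paths that avoid all the new cells. Answer with the matching formed by their ends.

After at most $R$ rounds, take the final cells as the branches. They have $w(K_i)\ge k_0$. All the paths found lie in $H^\circ=H\setminus\bigcup_iK_i$, and each vertex is on at most $R$ of them. Suppose that a consistent pair $(Z,\chi)$ gives $z$ terminals the minority color. Then at least $z/2$ of the paths have ends of different colors, and each of these meets $Z$. Hence $z\le2R|Z\cap H^\circ|$. The paths $Q_i$ can be taken in $U_i\setminus K_i$, so we have a fork.

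If $s=32$, then $a=4$. Choose the cells $U_i$ and terminals in the same way, with $D=V(H)$ and without asking for freeness. In place of the game, use three rounds with $t=1$ to join $v_1$ to each of $v_2,v_3,v_4$ outside the branches. All terminals then have the same color if $Z\cap H^\circ=\emptyset$, and otherwise condition (b) is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bisection}]
In a path decomposition, take the first bag by which at least half of $Y$ has appeared. This bag bisects $Y$, so $\bis(G)\le w(G)$.

For a connected set $K$, let $j_s(K)$ be the largest $j$ such that $K$ is an $(s/8,j)$-tower. Put $\Psi(K)=\sum_ss\,j_s(K)$, summed over the powers of two from 32 to $s^*$. We show by induction on $|K|$ that
\[
w(K)\le\Lambda\bigl(s^*+\Psi(K)\bigr).
\]
This is clear if $w(K)\le\Lambda s^*$. Otherwise, Lemma~\ref{lem:fork} gives a fork of order $s/8$. Let $K'$ be a branch with $j_s(K')$ smallest. Then $j_s(K)\ge j_s(K')+1$, and $j_{s'}(K)\ge j_{s'}(K')$ for all other $s'$. Thus $\Psi(K)\ge\Psi(K')+s$, while $w(K)\le w(K')+\Lambda s$. This completes the induction.

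By Lemma~\ref{lem:tower}, $s\,j_s(K)\le144R\bis(G)$ for each $s$. Also $s^*\le32\sigma(G)\le32\bis(G)$. Taking for $K$ a component of largest $w$, we conclude that
\[
w(G)\le\Lambda(32+144R\lambda)\bis(G)=O(\lambda^6)\bis(G).\qedhere
\]
\end{proof}

\section{Characterization of Nonseparability}\label{sec:width}

Like the nonconvexity of a function in \cite{BT2016}, the nonseparability of a pattern is best described by a sequence of numbers.

\begin{definition}
The \emph{$m$th width} of a graph $G$ is $w_m(G)=\min_{S\subseteq V(G)}\{|S|+m\,w(G-S)\}$.
\end{definition}

We have $w(G)=w_1(G)\le w_2(G)\le\dots\le|V(G)|$. A lower bound can spend $m$ constraints in two ways. It can divide one set into $m+1$ parts, or it can bisect $m$ sets. Accordingly, let $\gamma_m(G)$ be the least number $\gamma$ with the following properties:
\begin{enumerate}[label=(\Roman*)]
\item for every $Y\subseteq V(G)$ there is a set $Z$ with $|Z|\le\gamma$ such that each component of $G-Z$ contains at most $|Y|/(m+1)$ vertices of $Y$;
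\item $\sum_l\bis(H_l)\le\gamma$ for every family of at most $m$ vertex-disjoint subgraphs $H_l$ of $G$.
\end{enumerate}
These two obstacles account for nearly all of the $m$th width.

\begin{proposition}\label{prop:width}
Let $\tau=\min\{\tw(G),w_m(G)/m\}$. Then $w_m(G)\le C\gamma_m(G)\log^6(\tau+2)$ for every nonempty graph $G$.
\end{proposition}
\begin{proof}
Let $k\ge0$ be the least integer such that $G$ has at most $(m+1)/2$ disjoint connected sets with $w>k$. Let $S$ be a smallest set meeting every connected set with $w>k$. Then $w(G-S)\le k$.

Apply (I) to $Y=S$ to obtain $Z$. At most $(m+1)/2$ components of $G-Z$ have $w>k$, and together they contain at most $|S|/2$ vertices of $S$. These vertices, together with $Z$, meet every connected set with $w>k$. Hence $|S|\le\gamma_m+|S|/2$, and so
\begin{equation}\label{eq:hitting}
w_m(G)\le2\gamma_m+mk.
\end{equation}

If $k=0$, we are done. Otherwise, $G$ has $\lceil m/2\rceil$ disjoint subgraphs with $w\ge k$. By deleting vertices, we can give each of them $w=k'$, where $k'=\min\{k,\lceil w_m(G)/m\rceil\}$. They then have $\sigma\le\tau+1$. Theorem~\ref{thm:bisection} and (II) give $mk'\le C\gamma_m\log^6(\tau+2)$. Either $mk'\ge w_m(G)$, or $k'=k$ and \eqref{eq:hitting} finishes the proof.
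\end{proof}

The following examples will be used in Section~\ref{sec:applications}. In both, $G$ has $N\ge m$ vertices.

\begin{example}\label{ex:path}
If $G$ has no edges, then $w_m(G)=m$. If $G$ has bounded pathwidth, then $w_m(G)=O(m)$. In every graph, single vertices in (II) show that $\gamma_m(G)\ge m$.
\end{example}

\begin{example}\label{ex:separator}
Suppose that every subgraph with $r$ vertices has $\sigma=O(r^\alpha)$, for a fixed $\alpha$ with $0\le\alpha<1$. As in \cite{LT1980}, balance the components repeatedly until each has at most $N/m$ vertices. At most $m/2^j$ of the components that we split have size in $(2^jN/m,2^{j+1}N/m]$. So the set $S$ of deleted vertices has size $O(m(N/m)^\alpha)$. Continuing the recursion inside the remaining components shows that $w(G-S)$ is $O((N/m)^\alpha)$ if $\alpha>0$ and $O(\log(2N/m))$ if $\alpha=0$. Therefore
\[
w_m(G)=\begin{dcases*}
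O(m\log(2N/m)), & if $\alpha=0$,\\
O(m^{1-\alpha}N^\alpha), & if $0<\alpha<1$.
\end{dcases*}
\]
\end{example}

\section{Determining Duality Gap}\label{sec:gap}

We can now prove \eqref{eq:summary} in a slightly stronger form.

\begin{theorem}\label{thm:gap}
Consider a sparsity pattern with interaction graph $G$, and let $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $G$ is nonempty and $\tau=\min\{\tw(G),w_m(G)/m\}$, then
\[
\Gamma_m\ge\gamma_m(G)\ge\frac{c\,w_m(G)}{\log^6(\tau+2)}.
\]
\item Every feasible problem \eqref{eq:primal} with this pattern has $p-d\le B_\rho+3w_m(G)$. In particular, $\Gamma_m\le3w_m(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The second inequality is Proposition~\ref{prop:width}. For the first, let every $X_i$ be the probability simplex on a set of colors $\{0,\dots,r\}$. Put $h_v(x)=0$ if all blocks in $e_v$ equal the same vertex of the simplex, and $h_v(x)=1$ otherwise. Let $Z(x)=\{v\mid h_v(x)=1\}$. Each term outside $Z(x)$ has a color, and this color is constant on the components of $G-Z(x)$.

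For each $v$, choose a block $i(v)\in e_v$. We use two systems of equations $Ax=b$. Given a set $Y$ as in (I), take $r=m$ and
\begin{equation}\label{eq:systemI}
\sum_{v\in Y}x^{i(v)}_j=\frac{|Y|}{m+1},\qquad j=1,\dots,m.
\end{equation}
The same equation then holds for $j=0$. So for every solution $x$, each component of $G-Z(x)$ contains at most $|Y|/(m+1)$ vertices of $Y$.

Given subgraphs $H_l$ as in (II), choose sets $Y_l\subseteq V(H_l)$ that are hardest to bisect in $H_l$. Take $r=1$ and
\begin{equation}\label{eq:systemII}
\sum_{v\in Y_l}x^{i(v)}_1=\frac{|Y_l|}2\qquad\text{for each }l,
\end{equation}
adding trivial equations if there are fewer than $m$. For every solution $x$, the set $Z(x)\cap V(H_l)$ bisects $Y_l$ in $H_l$.

By the definition of $\gamma_m$, one of these systems has $|Z(x)|\ge\gamma_m(G)$ for all its solutions. For this system and $M>0$, consider
\[
\min\ \sum_vh_v(x)+M\mathbf 1^T(b-Ax)\quad\st\quad Ax\le b,\ x\in X.
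\]
This is a problem \eqref{eq:primal} with affine $f_i$. The $r+1$ points that give all blocks the same color have $\sum_vh_v=0$, and their average solves $Ax=b$. So the problem is feasible, and averaging $L$ over these points gives $d\le0$. As $M\to\infty$, every limit point of optimal solutions satisfies $Ax=b$. Lower semi-continuity then gives $\liminf p\ge\gamma_m(G)$.
\end{proof}

For the upper bound, we splice minimizers of the Lagrangian along intervals. Related patching arguments appear in budgeted matching \cite{BBGS2011,GZ2010} and in the division of measures \cite{SW1985}. The use of a fixed-point theorem when sets of minimizers are contractible rather than convex goes back to Debreu \cite{Debreu1952}.

\begin{proof}[Proof of (b)]
Deleting the terms in a set $S$ lowers $p$ by at most $|S|$ and does not raise $d$. It therefore suffices to prove $p-d\le B_\rho+3mw$, where $w=w(G)$. We may assume that $B_\rho$ is finite.

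The terms depending on a given block form a clique, so they lie in one bag of an optimal path decomposition. Choose such a bag for each block, and number the blocks in the order of these bags. For each $i$, at most $w$ terms then depend both on a block with index at most $i$ and on a block with index at least $i$.

Let $x|_i\tilde x$ agree with $x$ in the first $i$ blocks and with $\tilde x$ in the others. Then
\[
L(x|_i\tilde x,y)+L(\tilde x|_ix,y)\le L(x,y)+L(\tilde x,y)+2w.
\]
If $\tilde x$ minimizes $L(\cdot,y)$ to within $\epsilon$, it follows that
\begin{equation}\label{eq:splice}
L(x|_i\tilde x,y)\le L(x,y)+2w+\epsilon.
\end{equation}

Triangulate the simplex $D=\{y\ge0\mid\mathbf 1^Ty\le M\}$, order its vertices, and choose a minimizer of $L$ at each vertex. Since $Ax-b$ is bounded on $X$, we can take the triangulation so fine that each chosen point is an $\epsilon$-minimizer throughout the simplices containing its vertex.

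Let $y=\sum_{j=0}^m\alpha_jy^j$ lie in a simplex with ordered vertices $y^0,\dots,y^m$. Put $t_j=n\sum_{l<j}\alpha_l$. For $u\in(0,1)$, define $x(y,u)$ by taking block $i$ from the minimizer at $y^j$ when $i-u\in[t_j,t_{j+1})$. Using \eqref{eq:splice} $m$ times gives
\begin{equation}\label{eq:hybrid}
L(x(y,u),y)\le\inf_xL(x,y)+2mw+(m+1)\epsilon.
\end{equation}

Let $\bar x(y)=\EE_u\,x(y,u)\in X$, with $u$ uniform. This map is continuous on $D$, because a vertex of weight zero receives an empty interval. Its $i$th block is a convex combination of at most $k_i$ points, where $k_i-1$ is the number of indices $j$ with $t_j\in(i-1,i)$. Thus $\sum_i(k_i-1)\le m$. In particular, at most $m$ blocks, and hence at most $mw$ terms, are affected by $u$. Averaging \eqref{eq:hybrid} yields
\[
L(\bar x(y),y)\le d+B_\rho+3mw+(m+1)\epsilon.
\]

By Brouwer's theorem, some $y\in D$ is the Euclidean projection of $y+A\bar x(y)-b$ onto $D$. Writing $\bar x=\bar x(y)$, this $y$ maximizes the inner product with $A\bar x-b$ over $D$. Therefore
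\[
F(\bar x)+M\max\bigl\{0,\max_l(A\bar x-b)_l\bigr\}\le d+B_\rho+3mw+(m+1)\epsilon.
\]
Let $M\to\infty$ and $\epsilon\to0$. Since $F$ is lower semi-continuous and bounded below on $X$, a limit point of the $\bar x$ is feasible and has value at most $d+B_\rho+3mw$.
\end{proof}

When $V=\emptyset$, part (b) is the bound \eqref{eq:bitang}. Together, the two parts identify the patterns for which an estimate of that size remains valid.

\begin{corollary}\label{cor:linear}
On any family of pairs consisting of a pattern and a number $m$, we have $\Gamma_m=O(m)$ if and only if the interaction graphs have bounded pathwidth after deleting $O(m)$ vertices. Moreover, every pattern satisfies
\[
\Gamma_m\le Cm\,\Gamma_1\log^6(\Gamma_1+2).
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:gap}, $\Gamma_m/m$ is bounded if and only if $w_m(G)/m$ is bounded. For the last inequality, combine $\Gamma_m\le3m\,w(G)$ with Theorem~\ref{thm:bisection} and $\sigma(G)\le\bis(G)\le\Gamma_1$.
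\end{proof}

\begin{remark}
A term with values in $[0,J]$, where $J$ is an integer, is equivalent to $J$ terms with the same scope. So Theorem~\ref{thm:gap} also covers terms of different sizes.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Minor-Closed Classes of Patterns}

Every graph is an interaction graph: use one block for each vertex and one for each edge. For a class $\mathcal G$ of graphs, let $\Gamma_m(\mathcal G,N)$ be the supremum of $\Gamma_m$ over patterns with at most $N$ terms and interaction graph in $\mathcal G$. If the class is closed under minors, we can determine this quantity up to a constant factor.

\begin{corollary}\label{cor:minor}
Let $\mathcal G$ be a minor-closed class containing arbitrarily large graphs. For $1\le m\le N$, with constants depending only on $\mathcal G$,
\[
\Gamma_m(\mathcal G,N)=\begin{dcases*}
\Theta(m), & if $\mathcal G$ excludes some forest,\\
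\Theta(m\log(2N/m)), & if $\mathcal G$ contains all forests but not all planar graphs,\\
\Theta(\sqrt{mN}), & if $\mathcal G$ contains all planar graphs but not all graphs,\\
\Theta(N), & if $\mathcal G$ contains all graphs.
\end{dcases*}
\]
\end{corollary}
\begin{proof}
Excluding a forest as a minor bounds the pathwidth \cite{RS1983}, and excluding a planar graph bounds the treewidth \cite{RS1986b}. Excluding any graph gives $\sigma=O(\sqrt r)$ on graphs with $r$ vertices \cite{AST1990}. The first three upper bounds follow from Theorem~\ref{thm:gap}(b) and Examples~\ref{ex:path} and~\ref{ex:separator}. The fourth follows from $w_m\le N$.

For the lower bounds, use $\Gamma_m\ge\gamma_m$ and property (II). In the first case, take $m$ isolated vertices. In the second, take $m$ disjoint complete ternary trees, each as large as possible with at most $N/m$ vertices. Each has $w=\Omega(\log(2N/m))$ and $\sigma=1$, so Theorem~\ref{thm:bisection} bounds its bisection number from below. In the third case, take $m$ disjoint square grids of side $\lfloor\sqrt{N/m}\rfloor$, each of which has $\bis\ge\sigma=\Omega(\sqrt{N/m})$. In the fourth, take the complete graph, which has $\bis\ge N/2$.
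\end{proof}

Thus a bound independent of the problem size already fails for one constraint on trees. On the other hand, in every proper minor-closed class the gap per term tends to zero whenever $m=o(N)$.

\subsection{Spectrum Management in a Cellular Network}

The spectrum management problem in \cite{BT2016} separates over tones. Consider instead $N$ transmitters placed on a square array. Transmitter $i$ chooses a power vector $x^i$ in a box. Its throughput is a continuous function with values in $[0,\bar u]$, and it depends on the powers of all transmitters within a fixed distance $r\ge1$. We wish to maximize the total throughput subject to $m\le N$ linear power budgets. Interference couples the whole array, so \eqref{eq:bitang} could only be applied by treating the array as one block.

The interaction graph contains the square grid and joins only transmitters within distance $2r$. Deleting strips of width $O(r)$ divides the array into squares of side $O(\sqrt{N/m})$ with no edges between them. The strips contain $O(\sqrt{mN})$ vertices, and each square has $w=O(\sqrt{N/m})$. By Theorem~\ref{thm:gap}(b), the duality gap per transmitter is
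\[
O\bigl(\bar u\sqrt{m/N}\bigr).
\]
The graph also contains $\Omega(m)$ disjoint grids of side $\Omega(\sqrt{N/m})$. By Theorem~\ref{thm:gap}(a), no estimate based only on the range and locality of the throughputs can have a smaller order. Any improvement must use their particular form.

\section{Generalization with Nonlinear Constraints}\label{sec:nonlinear}

The constraints may also be nonconvex sums with the same scopes as the objective, and the domains may be discrete. Exact feasibility can then be lost. The natural quantity to study is the distance between the set of attainable objective and constraint values and its convex hull.

Let the $X_i$ be arbitrary nonempty sets, and let $\norm\cdot$ be any norm on $\RR^m$. Let $g_v:X\to\RR^m$ depend only on the blocks in $e_v$ and have a range of diameter at most 1. Put $g=\sum_vg_v$. If the scopes are disjoint, then $g(X)$ is a Minkowski sum as in Theorem~\ref{thm:sf}. For a given pattern, let $\Delta_m$ be the supremum of $\dist(z,g(X))$ over all these data and all $z\in\conv g(X)$.

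\begin{theorem}\label{thm:nonlinear}
For $m\ge2$, nonempty $G$ and $\tau$ as in Theorem~\ref{thm:gap},
\[
\frac{c\,w_m(G)}{\log^6(\tau+2)}\le\Delta_m\le3w_m(G).
\]
\end{theorem}
\begin{proof}
Deleting the terms in a set $S$ costs at most $|S|$, so for the upper bound it suffices to prove $\Delta_m\le3mw$ with $w=w(G)$. Follow the proof of Theorem~\ref{thm:gap}(b), taking for $D$ the dual unit ball and putting $L(x,y)=y^T(g(x)-z)$. Use a fine topological triangulation of $D$ and approximate minimizers at its vertices. Each $y^Tg_v$ varies by at most 1, so \eqref{eq:hybrid} holds. Also $\inf_xL(x,y)\le0$.

The map $\bar g(y)=\EE_u\,g(x(y,u))$ is continuous. Brouwer's theorem gives a point $y$ with
\[
\norm{\bar g(y)-z}=y^T(\bar g(y)-z)\le2mw+(m+1)\epsilon.
\]
At most $mw$ terms are affected by $u$, so $\norm{g(x(y,u))-\bar g(y)}\le mw$. Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, use the systems \eqref{eq:systemI} and \eqref{eq:systemII} with $m-1$ equations, and restrict the blocks to the vertices of the simplex. Let $3g_v$ consist of $h_v$ and the contribution of $v$ to $Ax$. In the $\ell_1$ norm, the range of $g_v$ has diameter at most 1. Since $(0,b)/3\in\conv g(X)$, some $x$ satisfies
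\[
|Z(x)|+\norm{Ax-b}_1\le3\Delta_m.
\]
Give each $v$ the color of block $i(v)$. Whenever a color exceeds its prescribed share of $Y$ or of $Y_l$, add just enough of its vertices to $Z(x)$ to remove the excess.

In \eqref{eq:systemII}, each excess is a multiple of $1/2$, so at most $2\norm{Ax-b}_1$ vertices are added. Thus (II) holds for $m-1$ with $\gamma=6\Delta_m$. In particular, $\min\{m-1,|V|\}\le6\Delta_m$. In \eqref{eq:systemI}, the positive excesses sum to at most $\norm{Ax-b}_1$, and there are at most $\min\{m-1,|V|\}$ of them to round up. Thus (I) holds for $m-1$ with $\gamma=9\Delta_m$. So $\gamma_{m-1}(G)\le9\Delta_m$. Proposition~\ref{prop:width} and $w_m/2\le w_{m-1}\le w_m$ finish the proof.
\end{proof}

\section{Conclusion}

The worst-case duality gap of a sparsity pattern is given, up to a polylogarithmic factor, by the $m$th width of its interaction graph. Two facts are responsible for the lower bound. First, a graph of large pathwidth contains a tower of forks, and an exact bisection must pay for every level of that tower. Second, for $m$ constraints the only further obstacle is a set that is hard to divide into $m+1$ parts. We have not optimized the exponent 6, and we leave open how small the factor in Theorem~\ref{thm:bisection} can be. The upper bound relies on Brouwer's theorem and does not provide an efficient algorithm.

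\begin{thebibliography}{99}

\bibitem{AST1990}
N.~Alon, P.~Seymour, and R.~Thomas, ``A separator theorem for nonplanar graphs,'' \emph{Journal of the American Mathematical Society}, vol.~3, pp. 801--808, 1990.

\bibitem{AE1976}
J.~P. Aubin and I.~Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Mathematics of Operations Research}, vol.~1, pp. 225--245, 1976.

\bibitem{BBGS2011}
A.~Berger, V.~Bonifaci, F.~Grandoni, and G.~Sch\"afer, ``Budgeted matching and budgeted matroid intersection via the gasoline puzzle,'' \emph{Mathematical Programming}, vol. 128, pp. 355--372, 2011.

\bibitem{BT2016}
Y.~Bi and A.~Tang, ``Refined Shapley-Folkman lemma and its application in duality gap estimation,'' arXiv:1610.05416, 2016. Journal version: \emph{SIAM Journal on Optimization}, vol.~30, pp. 1094--1118, 2020.

\bibitem{BS1991}
D.~Bienstock and P.~Seymour, ``Monotonicity in graph searching,'' \emph{Journal of Algorithms}, vol.~12, pp. 239--245, 1991.

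\bibitem{BLOPW2022}
J.~F. Bonnans, K.~Liu, N.~Oudjane, L.~Pfeiffer, and C.~Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' arXiv:2204.02366, 2022.

\bibitem{Debreu1952}
G.~Debreu, ``A social equilibrium existence theorem,'' \emph{Proceedings of the National Academy of Sciences}, vol.~38, pp. 886--893, 1952.

\bibitem{DX2026}
S.~S. Dey and J.~Xu, ``Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley-Folkman perspective,'' arXiv:2601.19003, 2026.

\bibitem{DA2024}
B.~Dubois-Taine and A.~d'Aspremont, ``Frank-Wolfe meets Shapley-Folkman: A systematic approach for solving nonconvex separable problems with linear constraints,'' arXiv:2406.18282, 2024.

\bibitem{GZ2010}
F.~Grandoni and R.~Zenklusen, ``Approximation schemes for multi-budgeted independence systems,'' in \emph{European Symposium on Algorithms}, 2010.

\bibitem{GJNW2023}
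C.~Groenland, G.~Joret, W.~Nadara, and B.~Walczak, ``Approximating pathwidth for graphs of small treewidth,'' \emph{ACM Transactions on Algorithms}, vol.~19, 2023.

\bibitem{Hubner2025}
T.~H\"ubner, ``Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization,'' arXiv:2503.02464, 2025, revised 2026.

\bibitem{KCA2017}
T.~Kerdreux, I.~Colin, and A.~d'Aspremont, ``An approximate Shapley-Folkman theorem,'' arXiv:1712.08559, 2017.

\bibitem{KRV2009}
R.~Khandekar, S.~Rao, and U.~Vazirani, ``Graph partitioning using single commodity flows,'' \emph{Journal of the ACM}, vol.~56, no.~4, 2009.

\bibitem{Kinnersley1992}
N.~G. Kinnersley, ``The vertex separation number of a graph equals its path-width,'' \emph{Information Processing Letters}, vol.~42, pp. 345--350, 1992.

\bibitem{LT1980}
R.~J. Lipton and R.~E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM Journal on Computing}, vol.~9, pp. 615--627, 1980.

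\bibitem{Reed1997}
B.~A. Reed, ``Tree width and tangles: A new connectivity measure and some applications,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1997, pp. 87--162.

\bibitem{RS1983}
N.~Robertson and P.~D. Seymour, ``Graph minors. I. Excluding a forest,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~35, pp. 39--61, 1983.

\bibitem{RS1986a}
N.~Robertson and P.~D. Seymour, ``Graph minors. II. Algorithmic aspects of tree-width,'' \emph{Journal of Algorithms}, vol.~7, pp. 309--322, 1986.

\bibitem{RS1986b}
N.~Robertson and P.~D. Seymour, ``Graph minors. V. Excluding a planar graph,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~41, pp. 92--114, 1986.

\bibitem{Starr1969}
R.~M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \emph{Econometrica}, vol.~37, pp. 25--38, 1969.

\bibitem{SW1985}
W.~Stromquist and D.~R. Woodall, ``Sets on which several measures agree,'' \emph{Journal of Mathematical Analysis and Applications}, vol. 108, pp. 241--248, 1985.

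\bibitem{UB2016}
M.~Udell and S.~Boyd, ``Bounding duality gap for separable problems with linear constraints,'' \emph{Computational Optimization and Applications}, vol.~64, pp. 355--378, 2016.

\end{thebibliography}
\end{document}
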